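# Hölder retraction onto positively α-far sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a closed subset of a Hilbert space such that, on a tube around $S$, all Clarke subgradients of its distance function have norm at least $\alpha\in\,]0,1[$. Without any compactness assumption, we construct a neighborhood retraction onto $S$ which is Hölder continuous with exponent $\alpha^2$ on bounded sets. A Lipschitzian retraction may fail to exist, even in the plane. Compact examples in $\ell^2$ show that neither the exponent $\alpha^2$ nor its defect $1-\alpha^2$ can be improved by more than an absolute factor. The method also regularizes the sweeping process with such sets by Lipschitzian ordinary differential equations, whose solutions cluster, in finite dimension, at solutions of the process.

*Keywords:* Positively $\alpha$-far set; $\mu$-reach; Hölder retraction; Asplund function; Łojasiewicz inequality; sweeping process.

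*2020 Mathematics Subject Classification:* 49J52, 54C15, 34A60

# 1 Introduction

J.J. Moreau [19] solved the sweeping process

$$-\dot u(t)\in N(C(t),u(t))\ \text{ a.e. } t\in[T_0,T],\qquad u(T_0)=u_0\in C(T_0),\tag{1.1}$$

for closed convex sets $C(t)$ of a Hilbert space $H$ by means of the metric projection. That mapping is nonexpansive in the point and locally $\frac12$-Hölder in the set. Much of the theory carries over to uniformly prox-regular sets, because the projection onto such a set is still a Lipschitzian retraction of a neighborhood (see [7, 20]).

Haddad, Jourani and Thibault [13], localizing a concept of [11], introduced a much larger class, now called positively $\alpha$-far sets. They only require the Clarke subgradients of the distance function to have norm at least $\alpha$ on a tube around the set. For such sets, moving with an absolutely continuous modulus $\zeta$, they proved that every solution of

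$$-\dot u(t)\in\frac1{\alpha^2}|\dot\zeta(t)|\,\partial d_{C(t)}(u(t)),\qquad u(T_0)=u_0,\tag{1.2}$$

solves (1.1). Jourani and Vilches [15, 16] developed the class further. Within it, nearest points need not be unique. It is then natural to ask what replaces the projection: *how regular can a retraction onto a positively $\alpha$-far set be, in terms of $\alpha$?*

Continuous retractions are known. Ćwiszewski and Kryszewski [9] obtained them for their strictly regular sets. In $\mathbb R^n$ the class is that of the sets with positive $\mu$-reach of Chazal, Cohen-Steiner and Lieutier [5], with $\mu=\alpha$. Kim, Shin, Chazal, Rinaldo and Wasserman [17, Theorem 12] proved that these sets are deformation retracts of their small enlargements; see also the approximate flows in [8]. Retractions by generalized projections, under other assumptions, appear in [12]. We know of no earlier Hölder estimate for the class, and of no obstruction to one.

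We show that the answer is governed by $\alpha^2$. Let $\gamma(\alpha)$ be the supremum of the exponents $\gamma\le1$ such that every compact subset of $\ell^2$ having the $\alpha$-far property on some tube is a $\gamma$-Hölder retract of a neighborhood. We prove that, for an absolute constant $C_0$,

$$\alpha^2\le\gamma(\alpha)\le\min\Big\{C_0\alpha^2,\ 1-\frac{1-\alpha^2}{16}\Big\}\qquad\text{for all }\alpha\in\,]0,1[.\tag{1.3}$$

This determines both $\gamma(\alpha)$ and $1-\gamma(\alpha)$ up to absolute factors. We do not determine the exact value of $\gamma(\alpha)$.

In Section 2 the $\alpha$-far property is turned, by convex duality, into a Łojasiewicz inequality for a semiconvex function. Section 3 uses the gradient flow of that function to prove the lower bound in (1.3), for closed sets of any Hilbert space and with Hölder dependence on the set. The upper bounds are proved in Section 4. The last section returns to the sweeping process.

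# 2 Notation and preliminaries

Throughout, $H$ is a real Hilbert space and $S,S'$ are nonempty closed subsets. We write $d_S$ for the distance function, $\operatorname{Proj}_S(x)$ for the set of nearest points, and

$$S^\rho:=\{x: d_S(x)<\rho\},\qquad \operatorname{haus}(S,S'):=\sup_x|d_S(x)-d_{S'}(x)|.$$

The symbol $\partial$ denotes the Clarke subdifferential [6] of a locally Lipschitzian function, or the usual subdifferential of a convex function, and $N$ is the Clarke normal cone. A *neighborhood retraction* onto $S$ is a continuous mapping from a neighborhood of $S$ into $S$ which fixes each point of $S$.

**Definition 1** (see [13]) *Let $\alpha\in\,]0,1]$ and $\rho\in\,]0,+\infty]$. The set $S$ is called $(\alpha,\rho)$-far when $\|v\|\ge\alpha$ for all $v\in\partial d_S(x)$ and all $x$ with $0<d_S(x)<\rho$.*

The Asplund function [1]

$$\varphi_S(x):=\tfrac12\big(\|x\|^2-d_S^2(x)\big)=\sup_{a\in S}\big(\langle a,x\rangle-\tfrac12\|a\|^2\big)$$

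is convex and continuous. Clarke's calculus rules give

$$x-\partial\varphi_S(x)=d_S(x)\,\partial d_S(x)\qquad\text{for all }x\in H.\tag{2.1}$$

If $S$ is compact, the rule for a maximum of affine functions gives $\partial\varphi_S(x)=\overline{\operatorname{co}}\operatorname{Proj}_S(x)$. So a compact set is $(\alpha,\infty)$-far if and only if

$$\|x-y\|\ge\alpha\,d_S(x)\qquad\text{for all }x\in H,\ y\in\overline{\operatorname{co}}\operatorname{Proj}_S(x).\tag{2.2}$$

With the Fenchel conjugate $\varphi_S^*$, put

$$V_S(y):=2\varphi_S^*(y)-\|y\|^2=\sup_{x\in H}\big(d_S^2(x)-\|x-y\|^2\big).\tag{2.3}$$

This is a proximal hull of the indicator function of $S$ (see [21, Example 1.44]). Clearly $V_S\ge d_S^2$, and $V_S=0$ on $S$.

We call $(x,y)$ a *dual pair* for $S$ when $y\in\partial\varphi_S(x)$. Equivalently, $x\in\partial\varphi_S^*(y)$, or the supremum in (2.3) is attained at $x$, that is,

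$$d_S^2(x)=V_S(y)+\|x-y\|^2.\tag{2.4}$$

**Proposition 1** *Let $\alpha\in\,]0,1[$ and $\kappa:=\alpha^2/(1-\alpha^2)$. The set $S$ is $(\alpha,\rho)$-far if and only if every dual pair with $d_S(x)<\rho$ satisfies the equivalent inequalities*

$$\|x-y\|\ge\alpha\,d_S(x),\qquad\|x-y\|^2\ge\kappa V_S(y),\qquad V_S(y)\le(1-\alpha^2)d_S^2(x).\tag{2.5}$$

*In that case (2.5) also holds for every dual pair with $V_S(y)\le(1-\alpha^2)\rho^2$.*

**Proof.** The three inequalities are equivalent by (2.4), and they are trivial for $x\in S$. By (2.1), the first one restates Definition 1. Finally, the third one is automatic when $d_S(x)\ge\rho$ and $V_S(y)\le(1-\alpha^2)\rho^2$. $\square$

The vectors $2(x-y)$ are the subgradients of the semiconvex function $V_S$ at $y$. The second inequality in (2.5) is therefore a Łojasiewicz inequality with exponent $\frac12$ for $V_S$. The passage from $d_S^2$ to $V_S$ is an instance of Toland's duality [23]. Its advantage here is that the descent flow of $V_S$ is well posed.

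**Proposition 2** (see [4, Theorem 3.17 and Lemma 3.3]) *Let $\psi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $\partial\psi(y_0)\neq\emptyset$. There is a unique locally Lipschitzian $y:[0,\infty[\,\to H$ with $y(0)=y_0$ and $y-\dot y\in\partial\psi(y)$ a.e. Moreover $\psi\circ y$ is locally absolutely continuous, with derivative $\langle y-\dot y,\dot y\rangle$ a.e.*

# 3 Retraction theorem

Fix $c\in\,]0,1[$. We begin with two lemmas valid for arbitrary closed sets. In both, $\delta:=\operatorname{haus}(S,S')$ is assumed finite.

**Lemma 1** *If $(x,y)$ is a dual pair for $S$ and $(x',y')$ is one for $S'$, then*

$$\langle x-x',y-y'\rangle\ge-\delta\,\big(d_S(x)+d_{S'}(x')\big).$$

**Proof.** The maximality in (2.3) gives

$$\begin{aligned}d_S^2(x)-\|x-y\|^2&\ge d_S^2(x')-\|x'-y\|^2,\\ d_{S'}^2(x')-\|x'-y'\|^2&\ge d_{S'}^2(x)-\|x-y'\|^2.\end{aligned}$$

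Adding, we get

$$-2\langle x-x',y-y'\rangle\le\big(d_S^2(x)-d_{S'}^2(x)\big)+\big(d_{S'}^2(x')-d_S^2(x')\big).$$

It remains to use $a^2-b^2\le2a|a-b|$ for $a,b\ge0$. $\square$

**Lemma 2** *For each $u\in H$ there is a unique dual pair $(x,y)$ for $S$ with $u=cx+(1-c)y$. It satisfies $c\,d_S(x)\le d_S(u)$. The mapping $P_S(u):=y$ fixes the points of $S$, and*

$$\|P_S(u)-P_{S'}(u')\|^2\le\frac{\|u-u'\|^2}{(1-c)^2}+\frac{2\delta\,\big(d_S(u)+d_{S'}(u')\big)}{1-c}.\tag{3.1}$$

**Proof.** The requirement reads $u/c\in x+\frac{1-c}{c}\partial\varphi_S(x)$. It has a unique solution because $\partial\varphi_S$ is maximal monotone. By (2.4),

$$\|x-u\|=(1-c)\|x-y\|\le(1-c)d_S(x),$$

hence $d_S(u)\ge c\,d_S(x)$. In particular $x=y=u$ when $u\in S$. Next, Lemma 1 yields

$$(1-c)\|y-y'\|^2\le\langle u-u',y-y'\rangle+\delta\big(d_S(u)+d_{S'}(u')\big).$$

Bounding the inner product by $\frac{\|u-u'\|^2}{2(1-c)}+\frac{1-c}2\|y-y'\|^2$ gives (3.1). $\square$

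If $S$ is uniformly $\rho$-prox-regular, then $P_S$ is the metric projection on $S^{c\rho}$. In general $P_S(u)\notin S$, and we complete the path to $S$ by the flow of $V_S$.

Retracting along a gradient flow is a classical idea of Łojasiewicz (see [3] for the smooth case). For a finite set, the flow used below is essentially Edelsbrunner's flow on the Delaunay complex [10]. Balancing exponential expansion against exponential convergence is also a known device (see [2, Proposition 1.10] and [24, Lemma 1]).

**Theorem 1** *Let $\alpha,c\in\,]0,1[$ and $\rho\in\,]0,+\infty]$. With every $(\alpha,\rho)$-far set $S\subset H$ one can associate a retraction $R_S:S^{c\rho}\to S$ so that the following hold.*

*(a) $\|R_S(u)-u\|\le d_S(u)/(\alpha c)$ for all $u\in S^{c\rho}$.*

*(b) Let $S,S'$ be two such sets with $\delta:=\operatorname{haus}(S,S')<\infty$. For $u\in S^{c\rho}$ and $u'\in(S')^{c\rho}$, put*

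$$L:=\frac{\max\{d_S(u),d_{S'}(u')\}}{\alpha c},\qquad A:=\frac{\|u-u'\|}{1-c}+2\sqrt{\frac{\delta L}{\alpha(1-c)}}.$$

*Then*

$$\|R_S(u)-R_{S'}(u')\|\le3\,A^{\alpha^2}\max\{A,L\}^{1-\alpha^2}.\tag{3.2}$$

*In particular $R_S$ is $\alpha^2$-Hölder on bounded subsets of $S^{c\rho}$.*

**Proof.** **Step 1.** Let $u\in S^{c\rho}$ and let $(x_0,y_0)$ be the pair of Lemma 2. Then $d_S(x_0)\le d_S(u)/c<\rho$, so $V_S(y_0)\le(1-\alpha^2)\rho^2$ by (2.5).

Let $y(\cdot)$ be given by Proposition 2 with $\psi=\varphi_S^*$. Put $x:=y-\dot y$ and $v:=V_S\circ y$. For a.e. $t$, $(x(t),y(t))$ is a dual pair and

$$\dot v=2\langle x-y,\dot y\rangle=-2\|\dot y\|^2.$$

So $v$ is nonincreasing, and the last assertion of Proposition 1 gives, for a.e. $t$,

$$\|\dot y\|^2\ge\kappa v\qquad\text{and}\qquad\|\dot y\|\ge\alpha\,d_S(x).\tag{3.3}$$

It follows that $v(t)\le v(0)e^{-2\kappa t}$, and that $-\frac d{dt}\sqrt v\ge\sqrt\kappa\,\|\dot y\|$ as long as $v>0$. If $v$ reaches $0$, then $y$ is constant afterwards. Therefore

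$$\int_t^\infty\|\dot y\|\le\sqrt{v(t)/\kappa}\le\sqrt{v(0)/\kappa}\;e^{-\kappa t}.\tag{3.4}$$

Thus $R_S(u):=\lim_{t\to\infty}y(t)$ exists, and it lies in $S$ since $d_S^2\le V_S$. By the Cauchy–Schwarz inequality and (2.4),

$$\|x_0-y_0\|+\sqrt{v(0)/\kappa}\le\sqrt{1+1/\kappa}\;d_S(x_0)\le\frac{d_S(u)}{\alpha c}.\tag{3.5}$$

As $\|u-y_0\|\le\|x_0-y_0\|$, this proves (a). In particular $R_S$ fixes the points of $S$.

**Step 2.** Let $y'(\cdot)$ be the trajectory associated with $S'$ and $u'$. Lemma 1 and (3.3) give

$$\frac d{dt}\|y-y'\|^2=2\|y-y'\|^2-2\langle x-x',y-y'\rangle\le2\|y-y'\|^2+\frac{2\delta}\alpha\big(\|\dot y\|+\|\dot y'\|\big).$$

By (3.4) and (3.5), both trajectories have length at most $L$. Gronwall's lemma and (3.1) then yield

$$e^{-2t}\|y(t)-y'(t)\|^2\le\frac{\|u-u'\|^2}{(1-c)^2}+4\delta L\Big(\frac{\alpha c}{1-c}+\frac1\alpha\Big)\le A^2.$$

Using (3.4) again, we obtain

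$$\|R_S(u)-R_{S'}(u')\|\le Ae^t+2Le^{-\kappa t}\qquad\text{for all }t\ge0.$$

If $A=0$, let $t\to\infty$. If $A>L$, take $t=0$. Otherwise take $e^{(1+\kappa)t}=L/A$ and note that $1/(1+\kappa)=1-\alpha^2$. In each case (3.2) follows. $\square$

**Corollary 1** *Let $X$ be a metric space and let $C:X\rightrightarrows H$ be Lipschitzian for the Hausdorff distance, with $(\alpha,\infty)$-far values, $0<\alpha<1$. Through each point $(\xi_0,u_0)$ of its graph passes a selection which is $\frac{\alpha^2}2$-Hölder on bounded sets.*

**Proof.** Apply (3.2) to $\xi\mapsto R_{C(\xi)}(u_0)$. $\square$

**Example 1** *For the $(1/\sqrt2,\infty)$-far set $S=\{(a,b)\in\mathbb R^2:b\ge-|a|\}$ of [13, Example 1], the Hölder exponent of $R_S$ is exactly $\frac12$.*

Indeed, a point $y=(a,b)\notin S$ forms a dual pair with $x=(0,2b)$, so $y=P_S((1-c)a,(1+c)b)$. The flow is $(ae^t,be^{-t})$ until it meets $S$, and it ends at $\sqrt{|ab|}\,(\operatorname{sign}a,-1)$. $\square$

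This set does have another retraction, the vertical one, which is Lipschitzian. The next section gives obstructions that apply to all retractions.

# 4 Upper bounds for the exponent

**Theorem 2** *There is an absolute constant $C_0$ such that, for every $\alpha\in\,]0,1[$, there exist compact $(\alpha,\infty)$-far sets*

*(a) in $\mathbb R^2$, with no Lipschitzian neighborhood retraction;*

*(b) in $\ell^2$, with no $\gamma$-Hölder neighborhood retraction for any $\gamma>1-(1-\alpha^2)/16$;*

*(c) in $\ell^2$, with no $\gamma$-Hölder neighborhood retraction for any $\gamma>C_0\alpha^2$.*

Assertions (a) and (b) rest on the following criterion, a variant of the known fact that paraconvex sets are positively $\alpha$-far (see [15]). Below, $\mathbb E$ denotes expectation, and primed random variables are independent copies.

**Lemma 3** *Let $S$ be compact. Suppose that $4d_S^2(y)\le\frac{1-\alpha}{1+\alpha}(\operatorname{diam}F)^2$ for all finite $F\subset S$ and all $y\in\operatorname{co}F$. Then $S$ is $(\alpha,\infty)$-far.*

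**Proof.** Let $d:=d_S(x)>0$. Let $y$ be the point of $\overline{\operatorname{co}}\operatorname{Proj}_S(x)$ nearest to $x$, and put $\beta:=\|x-y\|/d\le1$. Every $a\in\operatorname{Proj}_S(x)$ satisfies $\|a-y\|^2\le(1-\beta^2)d^2$. The hypothesis and the continuity of $d_S$ then give

$$(1-\beta)^2d^2\le d_S^2(y)\le\frac{1-\alpha}{1+\alpha}(1-\beta^2)d^2.$$

Hence $\beta\ge\alpha$, which is (2.2). $\square$

**Proof of Theorem 2 (a) and (b).** (a) Let $W(s):=\sum_{n\ge0}2^{-n}\cos(2^n\pi s)$. If a random variable $s$ takes values in an interval of length $l\le1$, then

$$|\mathbb EW(s)-W(\mathbb Es)|\le\sum_{n\ge0}\min\{\pi^22^nl^2,\,2^{1-n}\}\le C_1l$$

for an absolute constant $C_1$. By Lemma 3, the graph of $\varepsilon W$ over $[0,1]$ is $(\alpha,\infty)$-far for small $\varepsilon>0$.

A Lipschitzian neighborhood retraction would send a short chord to a rectifiable path covering a subarc. Then $W$ would have bounded variation on an interval. This is impossible, since $W$ is nowhere differentiable [14].

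(b) Let $\theta:=1-\frac{1-\alpha}{4(1+\alpha)}$, so that $\theta\le1-\frac{1-\alpha^2}{16}$. By Schoenberg's theorem [22] there is $p:[0,1]\to\ell^2$ with $\|p(s_1)-p(s_2)\|=|s_1-s_2|^\theta$. If $s$ takes values in a finite set of diameter $l$, then

$$\|\mathbb Ep(s)-p(\mathbb Es)\|^2=\mathbb E|s-\mathbb Es|^{2\theta}-\tfrac12\mathbb E|s-s'|^{2\theta}\le(1-\theta)\,l^{2\theta}.$$

To see the inequality, rescale to $l=1$. Then use $\tau\le\tau^\theta\le\tau+1-\theta$ on $[0,1]$ and $\mathbb E|s-\mathbb Es|^2=\frac12\mathbb E|s-s'|^2$.

By Lemma 3, $p([0,1])$ is $(\alpha,\infty)$-far. If $R$ is a $\gamma$-Hölder neighborhood retraction onto it, then $p^{-1}\circ R$ is $(\gamma/\theta)$-Hölder and nonconstant on a short chord. Hence $\gamma\le\theta$. $\square$

These arcs cannot give (c). For $\theta\le\frac12$, the midpoint of $p(0)$ and $p(1)$ has both of them as nearest points, so (2.2) fails for every $\alpha>0$. We shall instead construct a semiconvex function which vanishes exactly on a very rough arc and satisfies a Łojasiewicz inequality. The required set will consist of two pieces touching along that arc.

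Define $f:\mathbb R\to L^2(\mathbb R)$ by $f(s):=(4/\pi)^{1/4}e^{-2(\cdot-s)^2}$. This curve is smooth, and

$$\langle f(s_1),f(s_2)\rangle=e^{-(s_1-s_2)^2},\qquad\|f''(s)\|^2=12.$$

**Lemma 4** *There is an absolute constant $\eta\in\,]0,\frac1{64}]$ with the following property. For each random variable $s$ with values in a compact interval, there is a point $s^*$ of that interval such that, for every $\sigma>0$ with $v:=1-\|\mathbb Ef(\sigma s)\|^2\le\eta$,*

$$\|\mathbb Ef(\sigma s)-f(\sigma s^*)\|\le\tfrac18\sqrt v.$$

**Proof.** Let $0<q\le\frac18$ and $\eta\le q^2$. Realize $s$ as a nondecreasing function on $]0,1[$, and let $s^*$ be its mean over $[q,1-q]$. With $l:=\sigma\,(s(1-q)-s(q))$ we have

$$v=\mathbb E\big[1-e^{-\sigma^2(s-s')^2}\big]\ge2q^2(1-e^{-l^2}).$$

Hence $1-e^{-l^2}\le\frac12$, and so $l^2\le2(1-e^{-l^2})\le v/q^2$.

Let $z$ be the norm to be estimated, and split the integral of $f(\sigma s)-f(\sigma s^*)$ in two. On $[q,1-q]$ the linear Taylor term has mean zero, so this part has norm at most $2l^2$. The rest is bounded by the Cauchy–Schwarz inequality, using $\mathbb E\|f(\sigma s)-f(\sigma s^*)\|^2=v+z^2$. This gives $z\le2v/q^2+\sqrt{2q}\,(\sqrt v+z)$, whence

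$$z\le\big(4\sqrt\eta/q^2+2\sqrt{2q}\big)\sqrt v.$$

It suffices to choose $q$ small, and then $\eta$ small. $\square$

Fix this $\eta$, and then absolute constants $\Lambda,b>0$ such that

$$2e^{-2\Lambda}\le\eta^2/384,\qquad4b(\Lambda+2)\le\eta^2/384.\tag{4.1}$$

Let $\theta\in\,]0,\frac12]$ and $w(r):=e^{-2\theta r}$, with $w(\infty)=0$. We work in the separable Hilbert space

$$H_0:=L^2\big([0,\infty[,\,w\,dr;\,L^2(\mathbb R)\big).$$

Put $\chi(\tau):=\min\{1,\max\{0,1-\tau\}\}$. On the compact space $Z:=[0,\sqrt\eta/2]\times[0,\infty]$ define the continuous mapping $a:Z\to H_0$ by

$$a(s,t)(r):=\chi(r-t)\,f(e^rs).$$

Thus the level $r$ records the position $s$ at resolution $e^{-r}$, and the levels beyond $t+1$ are erased.

Let $\mathcal P$ be the compact convex set of probability measures on $Z$. For $\mu\in\mathcal P$, and $(s,t)$ with law $\mu$, put

$$y^\mu:=\mathbb Ea(s,t),\quad y_r:=\mathbb E[\chi(r-t)f(e^rs)],\quad N_r:=\|y_r\|^2,\quad m_r:=\mathbb E\chi(r-t).$$

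Note that $N_r\le m_r\le1$. With $\lambda(N):=\max\{0,1-(1-N)/\eta\}$ and $\Psi(N):=\int_N^1\lambda$, define the continuous function

$$G(\mu):=\int_0^\infty\big[\Psi(N_r)-b(1-m_r)\big]\,w(r)\,dr.$$

The function $\Psi$ is concave, and

$$\tfrac\eta2(1-N)\le\Psi(N)\le\min\{1-N,\tfrac\eta2\}\qquad\text{on }[0,1].\tag{4.2}$$

As $b\le\eta/4$, we get $G(\mu)\ge\frac\eta4\int(1-N_r)w\,dr$. So $G\ge0$, and $G$ vanishes exactly at the Dirac masses of the points $(s,\infty)$.

The next lemma is the Łojasiewicz inequality for $G$. Its constant is linear in $\theta$, and this is what produces the order $\alpha^2$.

**Lemma 5** *For every $\mu\in\mathcal P$ there is $\tilde\mu\in\mathcal P$ such that $\Gamma:=-\frac d{d\tau}G(\mu+\tau(\tilde\mu-\mu))\big|_{\tau=0^+}$ satisfies*

$$\Gamma\ge\frac{\eta\theta}{104}\,G(\mu)\qquad\text{and}\qquad\|y^{\tilde\mu}-y^\mu\|^2\le\frac8b\,\Gamma.$$

**Proof.** **Step 1.** We first define $\tilde\mu$. The formula

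$$N_r=\mathbb E\big[\chi(r-t)\chi(r-t')\exp(-e^{2r}(s-s')^2)\big]\tag{4.3}$$

shows that $r\mapsto N_r$ is nonincreasing and $3$-Lipschitzian, with $N_0\ge1-\eta/4$. Write $\lambda_r:=\lambda(N_r)$. With $\inf\emptyset=\infty$, put

$$r_1:=\inf\{r:N_r\le1-\tfrac\eta2\},\qquad r_2:=r_1+\Lambda,$$

$$r_3:=\max\big\{r_2+1,\ \inf\{r:\lambda_r\le\tfrac32b\}\big\},\qquad U:=\int_0^{r_1}(1-N_r)\,w\,dr.$$

If $r_1<\infty$, then $r_1\ge\eta/12$ and $1-N_r\ge\eta/4$ on $[r_1-\eta/12,r_1]$. Together with (4.2), this gives in all cases

$$w(r_1)\le\frac{48U}{\eta^2},\qquad G(\mu)\le U+\frac{\eta\,w(r_1)}{4\theta}\le\frac{13U}{\eta\theta}.\tag{4.4}$$

Let $s^*$ be given by Lemma 4, and let $B$ be the event $|s-s^*|>e^{-r_2}$. We take for $\tilde\mu$ the law of

$$(\tilde s,\tilde t):=\begin{cases}(s^*,r_3)&\text{on }B,\\(s,\max\{t,r_2\})&\text{off }B.\end{cases}$$

Tildes will mark the quantities attached to $\tilde\mu$. Put $k_r(s):=\langle y_r,f(e^rs)\rangle\ge0$ and

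$$M_r:=\langle y_r,\tilde y_r-y_r\rangle=\mathbb E\big[\chi(r-\tilde t)k_r(\tilde s)-\chi(r-t)k_r(s)\big].\tag{4.5}$$

Differentiation under the integral gives

$$\Gamma=\int_0^\infty\Gamma_r\,w\,dr,\qquad\text{where }\ \Gamma_r:=2\lambda_rM_r-b(\tilde m_r-m_r).$$

**Step 2.** Consider a level $r$ with $\lambda_r>0$, that is, $1-N_r<\eta$. By (4.3), $1-\|\mathbb Ef(e^rs)\|^2\le1-N_r$. Also $\|y_r-\mathbb Ef(e^rs)\|\le1-m_r\le1-N_r$. Lemma 4 therefore gives

$$\varepsilon_r:=\|y_r-f(e^rs^*)\|\le\tfrac14\sqrt{1-N_r}.\tag{4.6}$$

Put $\Delta_r(s):=\|f(e^rs)-f(e^rs^*)\|$ and $D_r:=\|f(e^{r-r_2})-f(0)\|$. Then $\Delta_r\ge D_r$ on $B$, $\Delta_r\le D_r$ off $B$, and $D_r^2\le2e^{2(r-r_2)}$. Since $f$ has unit norm,

$$k_r(s^*)-N_r=\tfrac12(1-N_r-\varepsilon_r^2),\qquad\big|k_r(s^*)-k_r(s)-\tfrac12\Delta_r^2(s)\big|\le\varepsilon_r\Delta_r(s).\tag{4.7}$$

If $r\le r_2$, then $\chi(r-\tilde t)=1$, and hence

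$$M_r=k_r(s^*)-N_r-\mathbb E\big[\mathbf 1_{B^c}(k_r(s^*)-k_r(s))\big]\ge\tfrac12(1-N_r)-\tfrac12(\varepsilon_r+D_r)^2.\tag{4.8}$$

We claim that

$$M_r\ge0\qquad\text{whenever }\lambda_r>0\text{ and }r\le r_2+1.\tag{4.9}$$

Suppose first that $D_r\ge2\varepsilon_r$. On $B$ we have $\chi(r-\tilde t)=1$ and, by (4.7), $k_r(s^*)\ge k_r(s)$. Off $B$ we have $\tilde s=s$ and $\tilde t\ge t$. So the integrand in (4.5) is nonnegative. Suppose now that $D_r<2\varepsilon_r$. Then $r<r_2$, because $D_r>1$ for $r\ge r_2$, and the claim follows from (4.8) and (4.6).

**Step 3.** We now divide the levels into three groups. Intervals with infinite left endpoint are empty.

*(i) The levels $r<r_1$.* Here $\lambda_r\ge\frac12$ and $\tilde m_r-m_r\le1-N_r$. By (4.6), (4.8), (4.9) and $b\le\frac1{16}$,

$$\Gamma_r\ge M_r-b(1-N_r)\ge\tfrac38(1-N_r)-D_r^2.$$

Moreover $\|\tilde y_r-y_r\|\le\varepsilon_r+D_r$. Since $\theta\le\frac12$, (4.1) and (4.4) give

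$$\int_0^{r_1}D_r^2\,w\,dr\le2e^{-2\Lambda}w(r_1)\le U/8.$$

So these levels contribute at least $U/4$ to $\Gamma$, and at most $U$ to $\|y^{\tilde\mu}-y^\mu\|^2$.

*(ii) The levels in $[r_1,r_2+1]\cup[r_3,r_3+1]$.* Their total weight is at most $(\Lambda+2)w(r_1)\le U/(32b)$. On the first interval $\Gamma_r\ge-b$ by (4.9). On the second one $\Gamma_r\ge-4b$, because $\lambda_r\le\frac32b$ and $M_r\ge-1$. Also $\|\tilde y_r-y_r\|\le2$. So these levels contribute at least $-U/8$ to $\Gamma$, and at most $U/(8b)$ to $\|y^{\tilde\mu}-y^\mu\|^2$.

*(iii) The remaining levels.* Here $r>r_2+1$, so only the event $B$ contributes to $\tilde y_r-y_r$ and to $\tilde m_r-m_r$. If $\lambda_r>0$, then by (4.6)

$$k_r(s^*)\ge1-\varepsilon_r\ge\tfrac34,\qquad k_r(s)\le e^{-e^2}+\varepsilon_r\le\tfrac14\ \text{ on }B.$$

For $r<r_3$ we have $\lambda_r>\frac32b$, and therefore

$$\Gamma_r\ge(\lambda_r-b)\mu(B)\ge\tfrac b2\mu(B),\qquad\|\tilde y_r-y_r\|\le2\mu(B).$$

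For $r>r_3+1$ we have $\lambda_r\le\frac32b$. With $m_r^B:=\mathbb E[\mathbf 1_B\chi(r-t)]$ we then get

$$\Gamma_r\ge(b-\tfrac12\lambda_r)\,m_r^B\ge\tfrac b4m_r^B,\qquad\|\tilde y_r-y_r\|\le m_r^B.$$

In both cases $\|\tilde y_r-y_r\|^2\le\frac8b\Gamma_r$.

Let $\Gamma'\ge0$ be the contribution of group (iii) to $\Gamma$. Adding the three groups, we find

$$\Gamma\ge\frac U8+\Gamma',\qquad\|y^{\tilde\mu}-y^\mu\|^2\le U+\frac U{8b}+\frac8b\Gamma'\le\frac8b\Gamma.$$

With (4.4), this proves the lemma. $\square$

**Proof of Theorem 2 (c).** Put $K:=1+2/\eta$ and $g:=G/K$. The gradient $-2\lambda(\|y\|^2)y$ of $y\mapsto\Psi(\|y\|^2)$ is $2K$-Lipschitzian on the unit ball, and $m_r$ is affine in $\mu$. Hence

$$\mu\mapsto g(\mu)+\|y^\mu\|^2\quad\text{is convex on }\mathcal P.\tag{4.10}$$

With $h_0:=\max\sqrt g$, consider the compact set

$$S:=\big\{(y^\mu,h):\ \mu\in\mathcal P,\ \sqrt{g(\mu)}\le|h|\le h_0\big\}\subset H_0\times\mathbb R\cong\ell^2.$$

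**Step 1.** We show that $S$ is $(\sqrt{c_0\theta},\infty)$-far for an absolute constant $c_0\in\,]0,1[$. By symmetry, it suffices to check (2.2) at points $(x,\xi)$ with $\xi\ge0$. That inequality is trivial when the nearest point is unique.

If $\xi\ge h_0$, the projection of $(x,\xi)$ onto the convex set $\{y^\mu:\mu\in\mathcal P\}\times[-h_0,h_0]\supset S$ belongs to $S$. It is then the unique nearest point in $S$.

If $0\le\xi<h_0$, then $d_S^2(x,\xi)$ is the minimum over $\mathcal P$ of

$$F(\mu):=\|x-y^\mu\|^2+\omega(g(\mu)),\qquad\omega(\tau):=\big(\max\{0,\sqrt\tau-\xi\}\big)^2.$$

Suppose that $\xi>0$. Then $\omega$ is convex with $0\le\omega'<1$. Let $\mu$ be the midpoint of two minimizers $\mu_0,\mu_1$, and put $\tau:=\frac14\|y^{\mu_0}-y^{\mu_1}\|^2$. The first term of $F(\mu)$ equals the mean of its values at $\mu_0$ and $\mu_1$, minus $\tau$. By (4.10), $g(\mu)$ exceeds the corresponding mean by at most $\tau$. So $\tau>0$ would give $F(\mu)<\min F$. All nearest points thus have the same first component. Their last components are at least $\xi$, so they coincide too.

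Suppose that $\xi=0$. Then $F$ is convex by (4.10), and its minimizers form a compact convex set. Each point of $\overline{\operatorname{co}}\operatorname{Proj}_S(x,0)$ therefore has first component $y^\mu$ for some minimizer $\mu$. The derivative of $F$ at $\mu$ in the direction $\tilde\mu-\mu$ of Lemma 5 is nonnegative, so

$$\Gamma/K\le2\|x-y^\mu\|\,\|y^{\tilde\mu}-y^\mu\|\le2\|x-y^\mu\|\sqrt{8\Gamma/b}.$$

Consequently

$$\|x-y^\mu\|^2\ge\frac{b\,\Gamma}{32K^2}\ge c_1\theta\,g(\mu)$$

for an absolute constant $c_1>0$. Since $d_S^2(x,0)=\|x-y^\mu\|^2+g(\mu)$, we obtain (2.2) with $\alpha^2=c_0\theta$, where $c_0:=c_1/(1+c_1)$.

**Step 2.** Let $R=(R_1,R_2)$ be a $\gamma$-Hölder neighborhood retraction onto $S$. We show that $\gamma\le2\theta$.

Write $z(s):=a(s,\infty)$. The points of $S$ with $h=0$ are exactly the points $(z(s),0)$. Keeping only the levels with $e^r|s_1-s_2|\ge1$, we see that

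$$\|z(s_1)-z(s_2)\|^2\ge\frac{1-e^{-1}}\theta|s_1-s_2|^{2\theta}\ge|s_1-s_2|^{2\theta}.\tag{4.11}$$

By Tietze's theorem there is a continuous $\Pi:H_0\to\mathbb R$ with $\Pi(z(s))=s$.

For small $\sigma>0$, let $h_\sigma>0$ be the maximum of $\sqrt g$ over the measures carried by $\{(0,\infty),(\sigma,\infty)\}$. By continuity of $g$, $h_\sigma\to0$ as $\sigma\to0$. So we may fix $\sigma$ such that the plane rectangle

$$Q:=[z(0),z(\sigma)]\times[-h_\sigma,h_\sigma]$$

lies in the domain of $R$. Its four sides lie in $S$, so $R$ fixes them. By the Poincaré–Miranda theorem, $(\Pi\circ R_1,R_2)$ takes on $Q$ every value $(s,0)$ with $0\le s\le\sigma$. This means that $R(Q)$ contains $(z(s),0)$ for all such $s$.

Choose preimages in $Q$ of the points $(z(j\sigma/n),0)$, $j=0,\dots,n$. By (4.11), their mutual distances are at least a constant times $n^{-\theta/\gamma}$. A plane rectangle contains only $O(n^{2\theta/\gamma})$ such points. Letting $n\to\infty$ gives $\gamma\le2\theta$.

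**Step 3.** Put $C_0:=2/c_0$. If $\alpha^2\le c_0/2$, take the above set with $\theta:=\alpha^2/c_0$. Otherwise $C_0\alpha^2>1$, and the set of (b) serves. $\square$

Theorems 1 and 2 together give (1.3).

# 5 An approximation result

Let $C:[T_0,T]\rightrightarrows H$ have nonempty closed values and satisfy the two assumptions of [13]:

$(\mathbf H_1)$: each $C(t)$ is $(\alpha,\rho)$-far, with $\alpha\in\,]0,1]$ and $\rho\in\,]0,+\infty]$ independent of $t$;

$(\mathbf H_2)$: $\operatorname{haus}(C(t),C(s))\le|\zeta(t)-\zeta(s)|$ for all $s,t$, with $\zeta$ absolutely continuous.

For such sets, the Moreau–Yosida regularization of [16] is a differential inclusion governed by $\partial d_{C(t)}^2$, and it is solved under compactness assumptions. The mapping $P_S$ of Lemma 2 gives instead a regularization which is well posed in every Hilbert space. Existence for (1.1) in finite dimension is known (see [13]). The point here is the approximation by Lipschitzian equations, with a coefficient as close as desired to that of (1.2).

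**Theorem 3** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $c\in\,]0,1[$, $0<\varepsilon<\rho\sqrt c$ and $m(t):=|\dot\zeta(t)|/(\alpha^2\sqrt c)$. The equation*

$$\dot u(t)=\frac{|\dot\zeta(t)|}{c\,\alpha^2\varepsilon}\big(P_{C(t)}(u(t))-u(t)\big),\qquad u(T_0)=u_0\in C(T_0),\tag{5.1}$$

*has a unique absolutely continuous solution $u_\varepsilon$. It satisfies $d_{C(t)}(u_\varepsilon(t))\le\varepsilon$ for all $t$, and $\|\dot u_\varepsilon(t)\|\le m(t)$ a.e.*

*If $H$ is finite dimensional, every sequence $\varepsilon_n\downarrow0$ has a subsequence along which $u_{\varepsilon_n}$ converges uniformly to a solution $u$ of (1.1), with $-\dot u(t)\in m(t)\,\partial d_{C(t)}(u(t))$ a.e.*

**Proof.** By (3.1), $P_{C(t)}(u)$ is continuous in $(t,u)$ and $(1-c)^{-1}$-Lipschitzian in $u$. So (5.1) has a unique solution, which we write $u$ for the moment. Let $(x(t),y(t))$ be the pair of Lemma 2 for $C(t)$ and $u(t)$, and put $d(t):=d_{C(t)}(x(t))$. These functions are continuous, and

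$$\dot u=-\frac{|\dot\zeta|}{\alpha^2\varepsilon}(x-y).\tag{5.2}$$

Consider the following envelope of Lasry–Lions type [18]:

$$e(t):=\sup_{z\in H}\Big(d_{C(t)}^2(z)-\frac{\|z-u(t)\|^2}{1-c}\Big).$$

The expression is concave in $z$, and its optimality condition holds at $z=x(t)$. Hence $e=d^2-(1-c)\|x-y\|^2$, and

$$c\,d^2\le e\le d^2,\qquad d_{C(t)}^2(u(t))\le e(t),\qquad e(T_0)=0.$$

Testing the supremum defining $e(s)$ with $z=x(t)$ gives

$$e(t)-e(s)\le2d(t)|\zeta(t)-\zeta(s)|+\frac{\|x(t)-u(s)\|^2-\|x(t)-u(t)\|^2}{1-c}.$$

This holds for all $s,t$, so $e$ is absolutely continuous. When $d(t)<\rho$, (2.1) and $(\mathbf H_1)$ give $\|x-y\|\ge\alpha d$. Letting $s\uparrow t$, we obtain for a.e. such $t$

$$\dot e\le2d\,|\dot\zeta|+2\langle x-y,\dot u\rangle\le2d\,|\dot\zeta|\,(1-d/\varepsilon).$$

Thus $\dot e\le0$ a.e. on the set where $\varepsilon^2\le e<c\rho^2$. It follows that $e\le\varepsilon^2$ on $[T_0,T]$. Therefore $d_{C(t)}(u(t))\le\varepsilon$ and $\|x-u\|\le d\le\varepsilon/\sqrt c$. By (2.1) and (5.2),

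$$-\dot u(t)\in[0,m(t)]\,\partial d_{C(t)}(x(t))\quad\text{a.e.},\tag{5.3}$$

which gives the bound on the velocity.

Now let $H$ be finite dimensional. Along a subsequence, $u_{\varepsilon_n}$ converges uniformly to some $u$, and $\dot u_{\varepsilon_n}\to\dot u$ weakly in $L^1$. Then $u(t)\in C(t)$, and the points $x(t)$ associated with $u_{\varepsilon_n}$ converge to $u(t)$.

For each $t$, the multimapping $x\mapsto[0,m(t)]\,\partial d_{C(t)}(x)$ is upper semicontinuous with convex compact values. Mazur's lemma therefore allows us to pass to the limit in (5.3). Since $\partial d_{C(t)}(u(t))$ is convex and contains $0$, we conclude that

$$-\dot u(t)\in m(t)\,\partial d_{C(t)}(u(t))\subset N(C(t),u(t))\quad\text{a.e.}\qquad\square$$

# References

[1] E. Asplund, Čebyšev sets in Hilbert space, Trans. Amer. Math. Soc. 144 (1969), 235-240.

[2] Y. Benyamini and J. Lindenstrauss, *Geometric nonlinear functional analysis*, Vol. 1, Amer. Math. Soc., Providence (2000).

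[3] N. Boumal, C. Criscitiello and Q. Rebjock, Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972.

[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam (1973).

[5] F. Chazal, D. Cohen-Steiner and A. Lieutier, A sampling theory for compact sets in Euclidean space, Discrete Comput. Geom. 41 (2009), 461-479.

[6] F.H. Clarke, *Optimization and nonsmooth analysis*, Wiley, New York (1983).

[7] F.H. Clarke, R.J. Stern and P.R. Wolenski, Proximal smoothness and the lower-$C^2$ property, J. Convex Anal. 2 (1995), 117-144.

[8] A. Commaret, Generalized Morse theory for tubular neighborhoods, arXiv:2401.04034.

[9] A. Ćwiszewski and W. Kryszewski, Equilibria of set-valued maps: a variational approach, Nonlinear Anal. 48 (2002), 707-746.

[10] H. Edelsbrunner, Surface reconstruction by wrapping finite sets in space, in *Discrete and computational geometry: the Goodman-Pollack Festschrift*, Springer, Berlin (2003), 379-404.

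[11] S.D. Flåm, J.-B. Hiriart-Urruty and A. Jourani, Feasibility in finite time, J. Dyn. Control Syst. 15 (2009), 537-555.

[12] V.V. Goncharov and F.F. Pereira, Neighbourhood retractions of nonconvex sets in a Hilbert space via sublinear functionals, J. Convex Anal. 18 (2011), 1-36.

[13] T. Haddad, A. Jourani and L. Thibault, Reduction of sweeping process to unconstrained differential inclusion, Pac. J. Optim. 4 (2008), 493-512.

[14] G.H. Hardy, Weierstrass's non-differentiable function, Trans. Amer. Math. Soc. 17 (1916), 301-325.

[15] A. Jourani and E. Vilches, Positively $\alpha$-far sets and existence results for generalized perturbed sweeping processes, J. Convex Anal. 23 (2016), 775-821.

[16] A. Jourani and E. Vilches, Moreau-Yosida regularization of state-dependent sweeping processes with nonregular sets, J. Optim. Theory Appl. 173 (2017), 91-116.

[17] J. Kim, J. Shin, F. Chazal, A. Rinaldo and L. Wasserman, Homotopy reconstruction via the Čech complex and the Vietoris-Rips complex, arXiv:1903.06955.

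[18] J.-M. Lasry and P.-L. Lions, A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257-266.

[19] J.J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977), 347-374.

[20] R.A. Poliquin, R.T. Rockafellar and L. Thibault, Local differentiability of distance functions, Trans. Amer. Math. Soc. 352 (2000), 5231-5249.

[21] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis*, Springer, Berlin (1998).

[22] I.J. Schoenberg, On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space, Ann. of Math. 38 (1937), 787-793.

[23] J.F. Toland, Duality in nonconvex optimization, J. Math. Anal. Appl. 66 (1978), 399-415.

[24] A. Wiśnicki, Hölder continuous retractions and amenable semigroups of uniformly Lipschitzian mappings in Hilbert spaces, arXiv:1204.6464.
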